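\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ab}{\bar a}
\newcommand{\sn}[1]{[\![#1]\!]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{remark}{Remark}
\biboptions{sort&compress}

\begin{document}
\begin{frontmatter}

\title{Oscillating Penalties \& Lower Bounds For The Randomized Augmented Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the convergence rate of Morshed's \textit{Randomized Augmented Kaczmarz} (RAK) method can be improved. Consider a consistent linear system with $m\ge3$ unit rows and full column rank $n\ge2$, and let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $A^TA/m$. With nondecreasing penalties and zero initial multiplier, RAK needs $\Omega(1/\mu_1)$ iterations from the worst starting point. We show that, for a constant fraction of the choices of signs of the equations, a periodic sequence of positive penalties tuned to the matrix lowers this to $m+1/\mu_2$, up to logarithmic factors. The update formulas are unchanged. Among predetermined penalties the bound is optimal up to logarithmic factors when $m=O(n)$ and $\mu_2=\mu_3$. For a constant penalty $\rho$, we improve the known rate constant $\frac{\rho}{\rho+1}$ to $\frac{\rho(\rho+3)}{(\rho+1)(\rho+2)}$ as $\mu_1\to0$, and show that this is sharp. For linear inequalities the known constant is sharp as $\rho\to0$.
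\end{abstract}

\begin{keyword}
Randomized Kaczmarz \sep Augmented Lagrangian \sep Penalty Schedule \sep Parametric Resonance \sep Lower Bounds
\MSC[2010] 65F10 \sep 65K05 \sep 90C05
\end{keyword}
\end{frontmatter}

\section{Introduction}
We consider the \textit{Linear System} (LS) and \textit{Linear Feasibility} (LF) problems
\begin{align*}
&\textbf{LS:}\quad Ax=b, &&\textbf{LF:}\quad Ax\le b, && A\in\R^{m\times n},\ b\in\R^m .
\end{align*}
Throughout, both problems are solvable and the rows $a_i$ have unit length. For LS we assume full column rank. We write $x^*$ for the solution and $0<\mu_1\le\dots\le\mu_n$ for the eigenvalues of $H=A^TA/m$. For LF, $\mathcal X$ is the feasible set and $L$ is the least constant such that $d(x,\mathcal X)\le L\|(Ax-b)^+\|$ for all $x$.

The \textit{Randomized Kaczmarz} (RK) method projects onto one random constraint per step. Each step multiplies the mean squared error by at most $1-\mu_1$ for LS \cite{SV} and $1-1/(mL^2)$ for LF \cite{LL}.

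\paragraph{Augmented Kaczmarz Method for LS \& LF}
Morshed \cite{M} replaced the projection by one step of the method of multipliers. Given a penalty $\rho_k>0$, put $\theta_k=\rho_k/(1+\rho_k)$, draw $i_k$ uniformly and independently, and let $r_k=a_{i_k}^Tx_k-b_{i_k}$. The RAK update is $x_{k+1}=x_k-z_{k+1}a_{i_k}$, where
\begin{align}\label{rak}
\textbf{LS:}\ \ z_{k+1}=\theta_kr_k+(1-\theta_k)z_k,\qquad
\textbf{LF:}\ \ z_{k+1}=\big[\theta_kr_k+(1-\theta_k)z_k\big]^+ .
\end{align}
The limit $\rho_k=\infty$ is RK, and deleting the $z_k$ term gives the \textit{Randomized Penalty Kaczmarz} (RPK) method of \cite{M}. For a constant penalty, \cite{M} proves the factors $1-\theta\mu_1$ and $1-\theta/(mL^2)$ for RAK, and it recommends increasing the penalty geometrically. The sequel \cite{ALS} extends the method to sketches. It also uses increasing penalties, and its spectral constant reduces to $\theta\mu_1$ in our setting.

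\paragraph{Results}
An unusual feature of \eqref{rak} is that all rows share one multiplier. As a result the method is sensitive to the signs of the equations, and the multiplier and the mean residual form an oscillator. We use this oscillator to obtain our main result, Theorem~\ref{th:main}. For every LS problem with $m\ge3$ and $n\ge2$, and for a constant fraction of the sign choices, some periodic sequence of positive penalties reaches relative mean squared error $\varepsilon$ in
\begin{align}\label{count}
O\Big(\Big(\frac{\ell}{\mu_2}+m\ell^2\log m\Big)\log m\,\log\frac n\varepsilon\Big)
\quad\text{iterations},\qquad \ell=\log\frac m{\mu_1}.
\end{align}
Theorem~\ref{th:low} gives lower bounds, for $z_0=0$ and the worst starting point. Nondecreasing penalties need $\Omega(1/\mu_1)$ iterations, so with $m$ and $\mu_2$ fixed they are exponentially slower than \eqref{count} in terms of $\ell$. No positive penalties avoid a logarithmic dependence on $\mu_1$. No predetermined penalties avoid the term $1/\mu_2$ if $\mu_2=\mu_3$. Finally, Theorem~\ref{th:const} identifies the best constants for a fixed penalty, as $\mu_1\to0$ for LS and as $\rho\to0$ for LF.

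\paragraph{Related Work}
Accelerated RK \cite{LW} keeps extra vectors and has a bound of order $\sqrt{m/\mu_1}\,\log(1/\varepsilon)$, which is still polynomial in $1/\mu_1$. Other methods are known to handle isolated small eigenvalues cheaply. Examples are conjugate gradients \cite{AL}, Kaczmarz methods supplied with an approximate kernel \cite{KL}, and gradient descent with an occasional very long step \cite{O}. We borrow from \cite{O} the pattern of a long step followed by many stable ones. RAK cannot take such a step directly, because $|z_{k+1}|\le\max(|r_k|,|z_k|)$. We build it up by parametric resonance, a classical effect \cite{MW} that has also been studied in primal--dual learning \cite{B}. The main work is to control the sampling noise during this amplification. The second-moment operator of RK that we use was studied in \cite{AWL}, and the drift of the RK error towards small singular vectors in \cite{S}.

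\section{Lagrangian Penalty Schedules}\label{sec:sched}
This section concerns LS. Let $a$ be a uniformly random row, and put
\[
\ab=\E a,\qquad \alpha=\|\ab\|,\qquad e_k=x_k-x^* .
\]
Replacing an equation by its negative changes $\ab$, but not $H$ or $x^*$. We assume here that $\alpha>0$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

\paragraph{The Multiplier as an Oscillator}
In \eqref{rak}, replace the sampled row by $\ab$ and drop the damping term $\theta_kz_k$. The mean residual $y_k=\ab^Te_k$ then obeys
\begin{align}\label{osc}
z_{k+1}=z_k+\theta_ky_k,\qquad y_{k+1}=y_k-\alpha^2z_{k+1}.
\end{align}
We first solve this model. Its distance from the true iteration is bounded in Lemma~\ref{lem:res}. For constant $\theta_k=(2\sin(\omega/2)/\alpha)^2$ the solution is
\begin{align}\label{sol}
y_k=y_0\frac{\cos((k+\frac12)\omega)}{\cos(\omega/2)}-\alpha^2z_0\frac{\sin k\omega}{\sin\omega},\qquad \alpha^2z_k=y_{k-1}-y_k .
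\end{align}
Fix an integer $N\ge1$ and set
\[
\varphi=\frac{\pi}{12N+6},\quad \theta_-=\frac{4\sin^2\varphi}{\alpha^2},\quad \theta_+=\frac{4\sin^23\varphi}{\alpha^2},\quad \gamma=\frac{\sin3\varphi}{\sin\varphi}\in[2,3].
\]
A \emph{low block} is $3N+2$ steps with $\theta_-$, and a \emph{high block} is $N$ steps with $\theta_+$. A \emph{cycle} is a low block followed by a high block. By \eqref{sol}, they act on $(y,z)$ by
\[
(0,1)\ \xrightarrow{\ \text{low}\ }\ \Big(-\frac{\alpha^2}{2\sin\varphi},\,0\Big)\ \xrightarrow{\ \text{high}\ }\ (0,-\gamma).
\]
Hence an even number $J$ of cycles, followed by one more low block, gives
\begin{align}\label{gain}
(0,1)\longmapsto(-\alpha^2G,\,0),\qquad G=\frac{\gamma^J}{2\sin\varphi}.
\end{align}

No other solution grows much faster. In the coordinates $(y/\alpha,\alpha Nz)$, formula \eqref{sol} shows that any part of a block has norm $O(1)$. The matrix of a cycle has determinant one, so it is triangular with diagonal $(-1/\gamma,-\gamma)$ and a bounded off-diagonal entry. Since $\gamma\ge2$, its $j$th power has norm $O(\gamma^j)$. With $w_k=\gamma^{k/(4N+2)}$, every solution of \eqref{osc} along this schedule therefore satisfies
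\begin{align}\label{prop}
|y_k|/\alpha+\alpha N|z_k|\ \lesssim\ \frac{w_k}{w_j}\big(|y_j|/\alpha+\alpha N|z_j|\big),\qquad j\le k .
\end{align}

\begin{algorithm}
\caption{One period of $\textbf{RAK}$ with parameters $(T_0,N,J,\rho_\infty)$}\label{alg}
\begin{algorithmic}
\STATE Put $M=1+\lfloor1/(4\alpha^2)\rfloor$ and $\rho_\pm=\theta_\pm/(1-\theta_\pm)$. Apply \eqref{rak} with the following penalties.
\STATE \textbf{Stage 1:} $T_0$ steps with $\rho_\infty$.
\STATE \textbf{Stage 2:} $M$ steps with $\rho_\infty,\ 1,\ \frac12,\ \dots,\ \frac1{M-1}$.
\STATE \textbf{Stage 3:} $J$ cycles and one more low block, using $\rho_-$ and $\rho_+$.
\STATE \textbf{Stage 4:} $T_0$ steps with $\rho_\infty$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The penalty $\rho_\infty$ is large, so Stages 1 and 4 are essentially RK. They remove all of the error except its slowest part $e$. Stage 2 makes $z$ a running average of residuals, which estimates $\ab^Te$. Stage 3 then moves the iterate by about $-Gz\ab$. The multiplier is never reset and no extra vector is stored.
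\end{remark}

\section{Convergence Theory}
We treat constant penalties first, then lower bounds for varying penalties, and then Algorithm~\ref{alg}. For a constant penalty write
\[
\beta=1-\theta,\qquad \mathcal V_k=\|e_k\|^2+z_k^2/\rho,\qquad \mathcal U_k=d(x_k,\mathcal X)^2+z_k^2/\rho .
\]

\begin{lemma}\label{lem:M}
(Morshed \cite{M}, Theorem 3 and its proof) For LS with a constant penalty, $\mathcal V_{k+1}=\mathcal V_k-\theta r_k^2-\beta z_k^2$ and $\E\mathcal V_k\le(1-\theta\mu_1)^k\mathcal V_0$.
\end{lemma}

Substituting $r_k=z_{k+1}+(z_{k+1}-z_k)/\rho_k$ into $\|e_{k+1}\|^2=\|e_k\|^2-2z_{k+1}r_k+z_{k+1}^2$ gives a second form of this identity:
\begin{align}\label{energy}
\|e_{k+1}\|^2+z_{k+1}^2+\frac{z_{k+1}^2}{\rho_k}=\|e_k\|^2+\frac{z_k^2}{\rho_k}-\frac{(z_{k+1}-z_k)^2}{\rho_k}.
\end{align}
We also use the Perron--Frobenius theorem for cones \cite[Ch.~1]{BP}. If a linear map on symmetric matrices preserves positive semidefiniteness, then its spectral radius is an eigenvalue with a positive semidefinite eigenmatrix.

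\subsection{Constant Penalties}
Let $\Lambda$ be the supremum, over initial states, of $\limsup_k(\E\mathcal V_k)^{1/k}$ for LS and of $\limsup_k(\E\mathcal U_k)^{1/k}$ for LF.

\begin{theorem}\label{th:const}
Let $\kappa_\rho=\frac{\rho(\rho+3)}{(\rho+1)(\rho+2)}$. For RAK with constant penalty $\rho\in(0,\infty)$ the following hold.

\textbf{LS:} Every system has $\Lambda\le1-(\kappa_\rho-4\sqrt{\theta\mu_1})\,\mu_1$. For every $n$, some system with $\mu_1=1/n$ has $\Lambda\ge1-\kappa_\rho\mu_1$.

\textbf{LF:} For every $\delta>0$ and all sufficiently small $\rho$, some system in $\R^2$ has $\Lambda\ge1-(1+\delta)\,\theta/(mL^2)$.
\end{theorem}

\begin{proof}
\emph{LS, upper bound.} Write $\mu=\mu_1$ and note that $\kappa_\rho=\theta(2-\frac1{1+\beta})\le\frac32\theta$. The claim is trivial for $\mu>\frac13$, so let $\mu\le\frac13$. One step $(e,z)\mapsto(e',z')$ acts linearly on second moments. Let $1-g\ge\Lambda$ be the spectral radius of this map. We may assume $g\le\frac32\theta\mu\le\theta/2$. Take a random $(e,z)$ whose second moment is a Perron eigenmatrix, and put
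\[
\Sigma=\E ee^T,\quad u=\E ze,\quad Z=\E z^2,\quad D=\E z'^2aa^T,\quad f=\E z'^2a .
\]
Lemma~\ref{lem:M} gives $g(\tr\Sigma+Z/\rho)=\theta\tr(H\Sigma)+\beta Z$, so
\begin{align}\label{bal}
(g-\theta\mu)\tr\Sigma\ge\beta(1-g/\theta)Z .
\end{align}
In particular $\tr\Sigma>0$ and $g\ge\theta\mu$. The eigenvalue equations read
\[
\theta(H\Sigma+\Sigma H)-g\Sigma+\beta(\ab u^T+u\ab^T)=D,\qquad(\theta-g)u=\theta\Sigma\ab-f,\qquad \tr D=(1-g)Z .
\]
Put $t=\beta/(\theta-g)\le2/\theta$ and $B=\theta H-\frac g2I+t\theta\ab\ab^T$. Eliminating $u$ yields
\[
B\Sigma+\Sigma B=D+t(\ab f^T+f\ab^T).
\]
Let $b_0=\theta\mu-g/2\in(0,\theta\mu/2]$. Since $B\succeq b_0I$ and $B\succeq t\theta\ab\ab^T$, we have $\|B^{-1}\ab\|^2\le1/(t\theta b_0)$. Multiply the last equation by $B^{-1}$, take traces, and use $\|f\|\le\tr D\le Z$:
\[
2\tr\Sigma\le\frac Z{b_0}\big(1+2\sqrt{tb_0/\theta}\big)\le\frac Z{b_0}\big(1+2\sqrt{\mu/\theta}\big).
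\]
With \eqref{bal} this gives $g-\theta\mu\ge\beta'(2\theta\mu-g)$, where
\[
\beta'=\frac{\beta(1-g/\theta)}{1+2\sqrt{\mu/\theta}}\ge\max\big(0,\ \beta-4\sqrt{\mu/\theta}\big).
\]
Hence $g\ge\theta\mu(2-\frac1{1+\beta'})\ge\kappa_\rho\mu-4\mu\sqrt{\theta\mu}$.

\emph{LS, example.} Take the $n$ coordinate vectors and their negatives as rows, so that $H=\mu I$ with $\mu=1/n$, and $\ab=0$. The moments $E_k=\E\|e_k\|^2$ and $Z_k=\E z_k^2$ satisfy
\[
Z_{k+1}=\theta^2\mu E_k+\beta^2Z_k,\qquad E_{k+1}=(1-2\theta\mu)E_k+Z_{k+1}.
\]
The matrix of this recursion is positive. Its Perron root $\Lambda$ lies in $(\beta^2,1]$ and satisfies
\[
1-\Lambda=2\theta\mu-\frac{\theta^2\mu\Lambda}{\Lambda-\beta^2}\le2\theta\mu-\frac{\theta^2\mu}{1-\beta^2}=\kappa_\rho\mu .
\]

\emph{LF, example.} Fix an integer $R\ge3$, and let $t=1/(R-1)$ and $s=\sqrt{1-t^2}$. For odd $m$, take $b=0$, one \emph{rare} row $(1,0)$, and $(m-1)/2$ copies of each row $(-t,\pm s)$. Write $x=(\xi,\xi')$. Then $\mathcal X=\{0\}$ and
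\[
\|(Ax)^+\|^2\ge(\xi^+)^2+\tfrac{m-1}2\big((s|\xi'|-t\xi)^+\big)^2 .
\]
Unit vectors with $s|\xi'|\le t\xi$ have $\xi\ge s$. By compactness, $\limsup_{m\to\infty}L^2\le1/s^2$.

Let $\nu=1/m$. We seek numbers $u_j,v_j$ with $u_R=1$, $v_R=0$ and, for $0\le j<R$,
\[
\lambda u_j=(1-\nu)(u_{j+1}-\theta tf_j)+\nu u_0,\qquad\lambda v_j=(1-\nu)\beta f_j,
\]
where $f_j=tu_{j+1}+v_{j+1}$ and $\lambda=1-\nu(1-u_0)$. At $\nu=0$ this is a backward recursion. As $\theta\to0$ it gives
\[
f_j=t(R-j)+O_R(\theta),\qquad v_0=tR+O_R(\theta),\qquad 1-u_0=\tfrac12\theta t^2R(R+1)+O_R(\theta^2).
\]
Thus $f_j>0$ and $v_0>u_0$ for small $\theta$. The system is triangular at $\nu=0$, so by the implicit function theorem it has a nearby solution for all large $m$. This solution obeys the same inequalities.

Start from $x_0=(1,0)$ and $z_0=0$. Keep a counter $j$, initially $R$, which is set to $0$ by the rare row and to $\min(j+1,R)$ by any other row. Let $\Psi=u_j\xi+v_jz$. There are three cases for one step.
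\begin{itemize}
\item The rare row gives $\Psi'=u_0\xi+(v_0-u_0)z'\ge u_0\xi$.
\item Another row with $j=R$ gives $\Psi'=\xi+tz'\ge\xi$.
\item Another row with $j<R$ gives $\Psi'=u_{j+1}\xi+f_jz'$, and the mean of $z'$ over these rows is at least $\beta z-\theta t\xi$.
\end{itemize}
So the conditional mean of $\Psi'$ is at least $\lambda\Psi$, and $\E\Psi_k\ge\lambda^k$. Since $\Psi_k^2$ is at most a fixed multiple of $\mathcal U_k$, we get $\Lambda\ge\lambda^2\ge1-2(1-u_0)/m$. Now choose $R$ large, then $\theta$ small, and then $m$ large.
\end{proof}

\begin{remark}
The constant proved for RPK in \cite{M} is $\theta(2-\theta)$, which exceeds $\kappa_\rho$. So the gap between the RPK and RAK bounds in \cite{M} is real. As $\rho\to0$, the worst-case speed of RAK is three quarters of that constant on ill-conditioned LS problems, and one half of it on LF problems.
\end{remark}

\subsection{Lower Bounds for Varying Penalties}
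Part (i) below extends to RAK the lower bound for RK in \cite[Theorem 3]{SV}, up to a constant. Let $v_1,v_2$ be orthonormal eigenvectors of $H$ for $\mu_1,\mu_2$.

\begin{theorem}\label{th:low}
Apply RAK to an LS problem with any signs, $z_0=0$ and penalties in $(0,\infty]$. In each case below there is a unit vector $e_0$, independent of the penalties, for which the bound holds for all $k$.
\begin{enumerate}
\item[(i)] If the penalties are nondecreasing on every sample path, then $\E\|e_k\|\ge\frac{1-k\mu_1}{1+k\mu_1}$.
\item[(ii)] For arbitrary penalties, $\|e_k\|\ge1-2^k\sqrt{m\mu_1}$.
\item[(iii)] If $\mu_2=\mu_3$ and the penalties are predetermined, then $\E\|e_k\|\ge(1-\mu_2)^k$.
\item[(iv)] Let $v\in\mathrm{span}(v_1,v_2)$ satisfy $\ab^Tv=0$ and $v^THv=1$, and suppose that $\chi=\min_i(a_i^Tv)^2\ge64\mu_2^2$. If each $\rho_k$ is chosen before $i_k$ is drawn, then $\E\|e_k\|^2\ge\big(1-4(\mu_2^2/\chi)^{1/3}\big)^k$.
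\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $e_0=v_1$. Summing \eqref{energy} gives $\|e_k\|^2+\sum_{j\le k}z_j^2\le1$. Put $S=\sum_{j<k}(a_{i_j}^Tv_1)^2$. Then
\[
1-\|e_k\|\le v_1^T(e_0-e_k)=\sum_{j<k}z_{j+1}a_{i_j}^Tv_1\le\sqrt{(1-\|e_k\|^2)S}.
\]
Hence $\|e_k\|\ge\frac{1-S}{1+S}$. This function is convex and $\E S=k\mu_1$.

(ii) Take $e_0=v_1$, so that $|a_i^Te_0|\le s:=\sqrt{m\mu_1}$. By induction, $\|e_k-e_0\|\le(2^k-1)s$ and $|r_k|,|z_{k+1}|\le2^ks$.

(iii) The eigenspace of $\mu_2$ contains a unit vector $v\perp\ab$. Then $\E v^Te_{k+1}=(1-\theta_k\mu_2)\E v^Te_k$. Take $e_0=v$.

(iv) Complete $v$ to an $H$-orthonormal basis $v,w$ of $\mathrm{span}(v_1,v_2)$. The coordinates of $Hv$ in this basis are at most $\mu_2$ in absolute value. Let $\xi=v^Te_k$ and $\zeta=w^Te_k$, write $\E_k$ for the mean over $i_k$, and put $s^2=\E_kz_{k+1}^2$. Since $\E_k[z_{k+1}a_{i_k}^Tv]=\theta_k(Hv)^Te_k$, we have
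\[
\E_k(v^Te_{k+1})^2\ge\xi^2-2\mu_2(\xi^2+|\xi\zeta|)+\chi s^2,\qquad\E_k(w^Te_{k+1})^2\ge\zeta^2-2|\zeta|s .
\]
Let $\eta=(\chi\mu_2)^{2/3}\le1$ and $Q(e)=(v^Te)^2+\eta(w^Te)^2$. Minimizing over $s$ gives
\[
\E_kQ(e_{k+1})\ge\big(1-3\mu_2/\sqrt\eta-\eta/\chi\big)Q(e_k)=\big(1-4(\mu_2^2/\chi)^{1/3}\big)Q(e_k).
\]
Take $e_0$ to maximize $Q$ on the unit sphere.
\end{proof}

\subsection{Periodic Penalties}

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ with the following property. Let $A$ have $m\ge3$ unit rows and full column rank $n\ge2$, and put $\ell=\log(m/\mu_1)$. For at least a fraction $c$ of the vectors $s\in\{\pm1\}^m$ there is a predetermined sequence of finite positive penalties, with period
\[
T\le C\big(\ell/\mu_2+m\ell^2\log m\big),
\]
such that RAK with $z_0=0$, applied to the equations $s_ia_i^Tx=s_ib_i$, satisfies
\[
\E\|x_{jT}-x^*\|^2\le\sqrt n\,\Big(1-\frac c{\log m}\Big)^j\,\|x_0-x^*\|^2
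\]
for every consistent $b$, every $x_0$ and every $j\ge0$.
\end{theorem}

The proof uses a large absolute constant $C_0$ and a small one $c_0$, chosen in that order. Constants hidden by $\lesssim$ and $\asymp$ depend on neither. If $\mu_1>\min(\mu_2/4,c_0/m)$, the theorem follows from Lemma~\ref{lem:M} with $\rho=1$ and $T=\lceil2/\mu_1\rceil$. So we assume from now on that
\begin{align}\label{small}
\mu_1\le\min(\mu_2/4,\ c_0/m).
\end{align}
We analyze Algorithm~\ref{alg} with $\rho_\infty=\infty$, and pass to a finite value at the end. Symmetric matrices carry the Frobenius inner product. One RK step acts on second moments by
\[
\mathcal T(X)=\E[(I-aa^T)X(I-aa^T)],
\]
which does not depend on the signs.

\begin{lemma}\label{lem:W}
There are $g\in[\mu_1,2\mu_1]$ and $W\succeq0$ with $\|W\|_F=1$ such that, for all $k$,
\[
\big\|\mathcal T^k-(1-g)^k\langle W,\cdot\rangle W\big\|\le e^{-k\mu_2/2}.
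\]
Moreover, $\tau=\tr(HW)$ satisfies $\mu_1\le\tau\le4\mu_1$, and $\|HW\|\le2\tau$.
\end{lemma}

\begin{proof}
The map $\mathcal T$ is an average of orthogonal projections, so it is self-adjoint with spectrum in $[0,1]$. The form
\[
\langle X,X-\mathcal TX\rangle=2\tr(HX^2)-\E(a^TXa)^2
\]
lies between $\tr(HX^2)$ and $2\tr(HX^2)$. The form $\tr(HX^2)$ has eigenvalues $(\mu_i+\mu_j)/2$ for $i\le j$. So the least eigenvalue $g$ of $I-\mathcal T$ lies in $[\mu_1,2\mu_1]$, and all others exceed $\mu_2/2$. This proves the first claim, with $W$ the Perron eigenmatrix.

The eigenvalue equation is
\[
HW+WH=gW+\E[(a^TWa)aa^T].
\]
Its trace gives $\tau=g\tr W$. Since $v_1^TWv_1\le1$, we have $\mu_2(\tr W-1)\le\tau\le\frac12\mu_2\tr W$. Thus $1\le\tr W\le2$ and $\mu_1\le\tau\le4\mu_1$. The right side of the eigenvalue equation is positive semidefinite with trace $2\tau$. As $\tr(HWHW)\ge0$, we get $\|HW\|_F\le\|HW+WH\|_F\le2\tau$.
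\end{proof}

From here on $\ab=A^Ts/m$ is the mean of the signed rows. Put $p=\|W\ab\|^2$ and $q=\ab^TW\ab$.

\begin{lemma}\label{lem:sign}
For at least a fraction $10^{-4}$ of the sign vectors,
\begin{align}\label{good}
\alpha^2\asymp1/m,\qquad p\asymp q\asymp\mu_1/m .
\end{align}
\end{lemma}

\begin{proof}
Let $s$ be uniformly random. Then $\E\alpha^2=1/m$, $\E p=\tr(HW^2)/m\ge\mu_1/m$ and $\E q=\tau/m$. Also $p\le q$, because $W\preceq I$.

Write $X=m\alpha^2=s^TPs$ and $Y=p/\E p=s^TQs$. Here $P,Q\succeq0$ have trace one, and $P_{ii}=1/m$. Therefore
\[
\E XY=1+2\tr(PQ)-2\sum_iP_{ii}Q_{ii}\ge1-\frac2m\ge\frac13 .
\]
Each of $X,Y$ is a convex combination of squares $(u^Ts)^2$ with $\|u\|=1$, and $\E(u^Ts)^8\le105$. Hence $\E(XY)^2\le105$. The Paley--Zygmund inequality gives $\Pr(XY\ge\frac16)\ge1/3780$.

Each of $X$, $Y$ and $q/\E q$ exceeds $20000$ with probability at most $1/20000$. So with probability at least $10^{-4}$ all three are at most $20000$ and $XY\ge\frac16$. Then $X$ and $Y$ are also bounded below.
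\end{proof}

Fix signs satisfying \eqref{good}, so that $M\asymp m$, and put $\sigma=\sqrt{\mu_1\log m}$. In the next two lemmas, Stage 2 starts from a random error $e_0$ with $\E e_0e_0^T=W$, independent of the rows drawn later. Its first step has $\theta=1$, so the incoming multiplier plays no role.

\begin{lemma}\label{lem:avg}
At the end of Stage 2,
\[
\E\|e_M-e_0\|^2\lesssim\sigma^2,\qquad\E z_M^2\lesssim\sigma^2/m,\qquad\E[z_M\,\ab^TWe_0]\ge p/2 .
\]
\end{lemma}

\begin{proof}
In this stage $\theta_j=1/(j+1)$, so $z_j=(r_0+\dots+r_{j-1})/j$. Let $d_j=e_j-e_0$, $\xi_j=a_{i_j}^Te_0$ and $V_j=\|d_j\|^2+jz_j^2$. Then $V_1=2\xi_0^2$. For $j\ge1$, the computation behind \eqref{energy} gives
\[
V_{j+1}=V_j-j(z_{j+1}-z_j)^2+2z_{j+1}\xi_j\le V_j+2z_j\xi_j+\xi_j^2/j .
\]
We have $\E\xi_j^2=\tau$ and $\E z_j\xi_j=\E[z_j\ab^Te_0]\le\sqrt{q\E V_j/j}$. So $V^*=\max_{j\le M}\E V_j$ satisfies
\[
V^*\le\tau(3+\log M)+4\sqrt{MqV^*}.
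\]
Since $Mq\lesssim\mu_1$, we get $V^*\lesssim\sigma^2$. This proves the first two bounds.

For the third, put $\zeta_j=\E[z_j\,\ab^TWe_0]$ and $\delta_j=\E[d_j\,\ab^TWe_0]$. Since $\E[e_0\,\ab^TWe_0]=W^2\ab$,
\[
\zeta_j=p+\frac1j\sum_{i<j}\ab^T\delta_i,\qquad
\delta_{j+1}=(I-\theta_jH)\delta_j-\theta_jHW^2\ab-(1-\theta_j)\zeta_j\ab .
\]
Let $\Delta=\max_{1\le j\le M}|\zeta_j-p|$. Using $\delta_0=0$, $\|I-\theta_jH\|\le1$ and $\|HW^2\ab\|\le2\tau\sqrt p$, we find
\[
\Delta\le2\alpha\tau\sqrt p\,(1+\log M)+\alpha^2(M-1)(p+\Delta).
\]
By \eqref{good} and \eqref{small}, the first term is $\lesssim p\sqrt{\mu_1}\log m\lesssim p\sqrt{c_0}$. It is therefore at most $p/8$ for small $c_0$. Also $\alpha^2(M-1)\le\frac14$. Thus $\Delta\le p/2$.
\end{proof}

\begin{lemma}\label{lem:res}
Let $N=\lceil C_0m\ell\log m\rceil$. There is an even $J\lesssim\ell$ such that the error $e_{\rm out}$ at the end of Stage 3 satisfies
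\[
\E[e_{\rm out}^TWe_{\rm out}]\le1-c_1/\log m
\]
for an absolute constant $c_1>0$. Moreover, $\|e_{\rm out}\|^2\le e^{O(\ell)}\|e_0\|^2$ for every starting vector and every sequence of rows.
\end{lemma}

\begin{proof}
\emph{Choice of the gain.} By \eqref{good} and Lemma~\ref{lem:avg}, there is an absolute $c_2\in(0,1]$ such that $G_*=c_2m/(\mu_1\log m)$ satisfies $G_*q\E z_M^2\le p/2$.

For $J=0$ the gain \eqref{gain} is $\asymp N$. By \eqref{small}, $N/G_*\lesssim C_0\mu_1\log^3(1/\mu_1)$, so this gain is below $G_*$ if $c_0$ is small. As $4\le\gamma^2\le9$, some even $J\lesssim\ell$ gives $G\in[G_*/9,G_*]$. Lemma~\ref{lem:avg} and $\tr W^2=1$ then give
\begin{align}\label{ideal}
\E\|W^{1/2}(e_0-Gz_M\ab)\|^2\le1-Gp+G^2q\E z_M^2\le1-\frac{Gp}2\le1-\frac{4c_1}{\log m}
\end{align}
for an absolute $c_1>0$. We must show that $e_{\rm out}$ is close to $e_0-Gz_M\ab$ in the $W$-seminorm.

\emph{A norm for Stage 3.} Let $K\asymp(J+1)N$ be the length of the stage. Put $\nu=1/(\alpha N)$ and $\eta=\nu\sqrt K$. For large $C_0$ we have
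\begin{align}\label{par}
\theta_\pm\lesssim\nu^2,\quad\theta_\pm\le\tfrac12,\quad m\nu^2\le1,\quad\eta+\nu/\alpha\lesssim(C_0\log m)^{-1/2}.
\end{align}
In particular $\rho_\pm$ are positive and finite. Define the Hilbert norms
\[
\|d\|_*^2=\|d\|^2+d^TWd/\mu_1,\qquad\sn{(d,z)}^2=\|d\|_*^2+z^2/\nu^2 .
\]
Lemma~\ref{lem:W} and \eqref{good} give
\begin{align}\label{rows}
\E\|a\|_*^2\le5,\qquad\max_i\|a_i\|_*^2\le5m,\qquad\|\ab\|_*\lesssim\alpha .
\end{align}

Split $e_M=\hat e+d_0$, where $d_0=\ab\,\ab^Te_M/\alpha^2$, so that $\ab^T\hat e=0$. By Lemma~\ref{lem:avg}, \eqref{rows} and $\E(\ab^Te_0)^2=q$,
\begin{align}\label{init}
\E\|d_0\|_*^2+\E\|\hat e-e_0\|^2+\E\|H^{1/2}\hat e\|^2\lesssim\sigma^2 .
\end{align}
After $k$ steps of Stage 3, let $\hat e+d_k$ be the error and let $X_k=(d_k,z_{M+k})$.

The model step is the linear map
\[
\Phi_k(d,z)=(d-z^\circ\ab,\ z^\circ),\qquad z^\circ=z+\theta_k\ab^Td .
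\]
Under it, $(y,z)=(\ab^Td,z)$ follows \eqref{osc}, and $d$ changes by $\ab/\alpha^2$ times the change in $y$. By \eqref{prop} and \eqref{rows}, the product $\Phi_{k,j}=\Phi_{k-1}\cdots\Phi_j$ has norm $\lesssim w_k/w_j$ with respect to $\sn{\cdot}$. Let $X_k^\circ=\Phi_{k,0}(0,z_M)$. By \eqref{gain} and Lemma~\ref{lem:avg},
\[
X_K^\circ=(-Gz_M\ab,\,0),\qquad(\E\sn{X_k^\circ}^2)^{1/2}\lesssim w_k\alpha\sigma/\nu .
\]

\emph{The sampling error.} The true step is $X_{k+1}=\Phi_kX_k+\psi_k$. With indices suppressed and $a$ the sampled row,
\[
\psi_k=\big(-z(a-\ab)-\theta(r-z)a+\theta y\ab,\ \ \theta(r-y-z)\big).
\]
Put $R_k=\|H^{1/2}\hat e\|+\sn{X_k}$, and let $\E_k$ be the mean over the row. Then $\E_kr=y$, $y^2\le\E_kr^2\le R_k^2$ and $|z|\le\nu R_k$. We have
\[
\E_k\psi_k=\theta\big(-\E_k[ra]+(z+y)\ab,\ -z\big),
\]
and $\|\E_k[ra]\|_*\le\sqrt5R_k$ by Cauchy--Schwarz. With \eqref{par} and \eqref{rows} we obtain
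\[
\sn{\E_k\psi_k}\lesssim\nu^2R_k,\qquad
\E_k\sn{\psi_k}^2\lesssim\big(\nu^2+m\theta^2+\theta^2/\nu^2\big)R_k^2\lesssim\nu^2R_k^2 .
\]
Now write
\[
X_k-X_k^\circ=\Phi_{k,0}(d_0,0)+\sum_{j<k}\Phi_{k,j+1}\E_j\psi_j+\sum_{j<k}\Phi_{k,j+1}(\psi_j-\E_j\psi_j).
\]
The maps $\Phi_{k,j}$ are deterministic, so the terms of the last sum are orthogonal in $L^2$. Let $\Delta=\max_{k\le K}w_k^{-1}(\E\sn{X_k-X_k^\circ}^2)^{1/2}$, which is finite. Using \eqref{init},
\[
\Delta\lesssim\sigma+\big(K\nu^2+\sqrt K\nu\big)\max_{j<K}\frac{(\E R_j^2)^{1/2}}{w_j}\lesssim\sigma+\eta\Big(\sigma+\frac{\alpha\sigma}\nu+\Delta\Big).
\]
For large $C_0$ the term $\eta\Delta$ can be absorbed, so $\Delta\lesssim\sigma(1+\eta\alpha/\nu)$.

Since $w_K\asymp G\alpha\nu$ and $\sqrt{\mu_1}\,G\alpha^2\sigma\asymp(\log m)^{-1/2}$, we conclude that
\begin{align*}
\big(\E\|W^{1/2}(e_{\rm out}-e_0+Gz_M\ab)\|^2\big)^{1/2}
&\lesssim\sigma+\sqrt{\mu_1}\,w_K\Delta\\
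&\lesssim\sigma+\frac{\nu/\alpha+\eta}{\sqrt{\log m}}
\lesssim\frac{\sqrt{c_0}+C_0^{-1/2}}{\log m}.
\end{align*}
Choose $C_0$ and $c_0$ so that the left side is at most $c_1/\log m$. By \eqref{ideal} and the triangle inequality, $(\E[e_{\rm out}^TWe_{\rm out}])^{1/2}\le1-c_1/\log m$. This proves the first claim.

\emph{The pathwise bound.} By \eqref{energy}, $\|e_j\|^2+jz_j^2$ does not increase during Stage 2. During Stage 3, $\|e\|^2+z^2/\rho$ starts at most at $\|e_0\|^2/\theta_-\le G^2\|e_0\|^2$. It increases only when $\rho$ drops from $\rho_+$ to $\rho_-$, and then by a factor of at most $\rho_+/\rho_-\le18$. So $\|e_{\rm out}\|^2\le18^JG^2\|e_0\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Stages 2 and 3 send $e_0$ to $Fe_0$, for a random matrix $F$ independent of $e_0$. Let $\mathcal R(X)=\E FXF^T$. Lemma~\ref{lem:res} says that
\[
0\le\langle W,\mathcal RW\rangle\le1-c_1/\log m,\qquad\|\mathcal R\|\le e^{O(\ell)} .
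\]
A full period acts on $\E ee^T$ by $\mathcal T^{T_0}\mathcal R\mathcal T^{T_0}$. By Lemma~\ref{lem:W},
\[
\|\mathcal T^{T_0}\mathcal R\mathcal T^{T_0}\|\le\langle W,\mathcal RW\rangle+3\|\mathcal R\|e^{-T_0\mu_2/2}\le1-\frac{c_1}{2\log m}
\]
for some $T_0\lesssim\ell/\mu_2$. The period $T=2T_0+M+K$ has the stated size.

It remains to make $\rho_\infty$ finite. Consider the action of one period on the second moment of $(e,tz)$, where $t>0$. For $\rho_\infty=\infty$ the incoming multiplier is ignored, so the norm of this map tends to $\|\mathcal T^{T_0}\mathcal R\mathcal T^{T_0}\|$ as $t\to0$. Fix $t$ so that the norm is at most $1-c_1/(3\log m)$. The map is continuous in the parameters $\theta_k$, so its norm is at most $1-c_1/(4\log m)$ for all large finite $\rho_\infty$.

Since $z_0=0$, the initial second moment has Frobenius norm $\|e_0\|^2$. Iterating and using $\E\|e\|^2\le\sqrt n\,\|\E ee^T\|_F$ completes the proof.
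\end{proof}

\begin{remark}
Since $\tr H=1$, we have $1/\mu_2\ge n-1$. So for $m=O(n)$ and $\mu_2=\mu_3$, the count \eqref{count} matches Theorem~\ref{th:low}(iii) up to powers of $\ell$. Such systems exist with $\mu_1/\mu_2$ arbitrarily small. For example, take three diagonal blocks with rows $(\sqrt{t_j},\pm\sqrt{1-t_j})$ and $t_1\ll t_2=t_3<\frac12$. In this example $\ab^Tv_1=0$ for half of all sign vectors. For those signs the proof of (iii) gives $\E\|e_k\|\ge(1-\mu_1)^k$ when $e_0=v_1$. Hence the fraction of signs in Theorem~\ref{th:main} cannot exceed one half.
\end{remark}

\section{Conclusion}
For linear systems, the choice of penalties decides which singular value governs RAK. With nondecreasing penalties it is the smallest one. With a tuned periodic schedule and suitable signs it is the second smallest, apart from an additive term $m$ and logarithmic factors. The schedule requires $\alpha$, $\mu_1$ and $\mu_2$, the analysis assumes exact arithmetic, and the constants are not optimized, so we make no claim about practical performance. Two questions remain open. The dependence on $\mu_1$ lies between $\log(1/\mu_1)$ and its square, and we do not know its exact order. We also do not know whether oscillating penalties help for LF, where the multiplier cannot change sign.

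\begin{thebibliography}{99}
\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \textit{J. Fourier Anal. Appl.}, 15:262--278, 2009.
\bibitem{LL} D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. \textit{Math. Oper. Res.}, 35:641--654, 2010.
\bibitem{M} M. S. Morshed. Penalty \& augmented Kaczmarz methods for linear systems \& linear feasibility problems. arXiv:2205.08085, 2022.
\bibitem{ALS} M. S. Morshed. ALS: Augmented Lagrangian sketching methods for linear systems. arXiv:2208.06152, 2022.
\bibitem{LW} J. Liu and S. J. Wright. An accelerated randomized Kaczmarz algorithm. \textit{Math. Comp.}, 85:153--178, 2016.
\bibitem{AL} O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \textit{Numer. Math.}, 48:499--523, 1986.
\bibitem{KL} Y. Ke and H. Luo. Robust Kaczmarz methods for nearly singular linear systems. arXiv:2602.21916, 2026.
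\bibitem{O} S. Oymak. Provable super-convergence with a large cyclical learning rate. arXiv:2102.10734, 2021.
\bibitem{MW} W. Magnus and S. Winkler. \textit{Hill's Equation}. Interscience, 1966.
\bibitem{B} M. Baelde. Parametric resonance in primal-dual learning for slowly non-stationary constrained MDPs. arXiv:2610.23788, 2026.
\bibitem{AWL} A. Agaskar, C. Wang and Y. M. Lu. Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities. In \textit{IEEE GlobalSIP}, 2014.
\bibitem{S} S. Steinerberger. Randomized Kaczmarz converges along small singular vectors. arXiv:2006.16978, 2020.
\bibitem{BP} A. Berman and R. J. Plemmons. \textit{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\end{thebibliography}
\end{document}
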